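# Passive Learning Is Suboptimal under Sensor Delay: The Price of Not Probing in Scalar Adaptive Control with Large Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case peak of $x_{t+1}=ax_t+u_t+w_t$, with $x_0=0$, $\|w\|_\infty\le1$ and unknown $a\in[-\Delta,\Delta]$, when a deterministic controller receives the state with a known delay $d\ge1$. Without delay, Ho (2026) proved that the value of this game is $1+\Delta$ and that optimal controllers do not probe from rest. We show that the second conclusion fails for every $d\ge1$ once $\Delta$ is large.

For all $\Delta\ge1$, the value is within universal constants of $1+\Delta+\dots+\Delta^{d+1}$, while the best passive controller pays order $(d+1)\Delta^{d+1}$. For $\Delta\ge2$ we determine the whole tradeoff. If the inputs applied before the first measurement are bounded by $B$, the value is, up to universal constants,
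$$
\Delta^{d+1}\Big(1+\big[d-\log_\Delta(1+B)\big]_+\Big).
$$
The case $B=0$ is the game with actuator delay, so the location of the delay matters even though it is irrelevant when $a$ is known. Finally, for fixed $1<\Delta<4$, the certainty-equivalent deadbeat predictor is suboptimal by a factor exponential in $d$, whichever consistent models it selects.

## 1. Introduction

An adaptive controller can excite its plant in order to identify it, or it can wait for the disturbance to do so. Ho (2026) settled this choice for the worst-case peak of the scalar system
$$
x_{t+1}=ax_t+u_t+w_t,\qquad x_0=0,\qquad |a|\le\Delta,\qquad \|w\|_\infty\le1. \tag{1}
$$
With immediate state feedback, the minimax peak is $1+\Delta$. It is attained by deadbeat control at the midpoint of the consistent parameter interval, and any probe from rest makes it worse. Ho's explanation is one of timing: the unknown pole amplifies a probe before the resulting information can be used.

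This paper asks how far that conclusion extends. We keep the plant and the objective, and let each measurement arrive $d$ steps late. A probe is now amplified for longer before it can pay off, so one might expect the case against probing to grow stronger. We prove the opposite.

**Main result.** The table gives the least worst-case peak for $\Delta\ge2$, up to universal constants (Theorems 1 and 2).

| Controllers | Peak |
|---|---|
| Pole known | $\Delta^d$ |
| Pole unknown, all controllers | $\Delta^{d+1}$ |
| Pole unknown, passive controllers | $(d+1)\Delta^{d+1}$ |
| Pole unknown, first $d$ inputs bounded by $B$ | $(1+[d-\log_\Delta(1+B)]_+)\Delta^{d+1}$ |

With probing, not knowing the pole costs a factor of order $\Delta$, as it does without delay. Passivity costs a further factor of order $d$. Removing that factor requires inputs of size $\Delta^{d-O(1)}$, applied before any data have been seen. The separation begins at $d=1$: for each fixed $d\ge1$ and $\Delta\to\infty$, the passive value is $(d+1+o(1))\Delta^{d+1}$, and a probing controller has a strictly smaller leading constant (Theorem 3).

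**Why probing pays.** A delayed controller must forecast $d+1$ steps ahead. Along a freely growing trajectory, each of these steps contributes equally to the sensitivity of the forecast to $a$. A disturbance can produce such a trajectory. A probe, however, is a whole input sequence, and it can be shaped so that the contributions cancel. Ours consists of the coefficients of a multiple of $(1-\Delta^2\zeta^2)^m$. Its response satisfies a derivative bound whose constant does not depend on the degree (Lemma 3).

**Why consistent model chasing fails.** The direct extension of Ho's controller applies the deadbeat predictor of a model consistent with the data. For fixed $\Delta>1$ and large $d$, every such law has peak at least $\min(\Delta,2)^{2d-1}/(100d)$ (Theorem 4). For $1<\Delta\le2$ this is the square of the optimum, up to a factor $O_\Delta(d)$.

### 1.1 Related work

**Minimax and dual adaptive control.** The closest work is Ho (2026). We take from it the game, the window lemma, and the practice of postponing the adversary's choice of pole. Its theorems concern $d=0$ and are not contradicted here. The oracle–selector architecture is due to Ho, Le, Doyle and Yue (2021), and the consistent sets are those of set-membership identification (Fogel and Huang, 1982). Rantzer (2025, 2026) obtains minimax controllers that explore, for quadratic costs and an uncertain input matrix. Here the cost is the peak and the input gain is known. Peregudin and Dinh (2026) determine noise limits for bounded scalar experiments performed before control begins. In our game the experiment is charged to the same peak as the regulation.

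**Control under delay.** For known plants, predictor feedback goes back to Smith (1957). Nakahira, Matni and Doyle (2015) give worst-case limits under delay and quantization, and Yu et al. (2020) give competitive ratios. For unknown plants, stability and tracking under delay are established by Goodwin, Ramadge and Caines (1980), Bresch-Pietri and Krstic (2009), and Miller and Shahab (2019). Boffi, Tu and Slotine (2020) give regret upper bounds with input delay. We know of no earlier matching bounds on the peak for an unknown pole under a known delay.

**Input shaping.** Placing repeated zeros of an input at the poles of a plant is the idea behind robust input shaping (Singer and Seering, 1990). We place them at the two extreme poles and use the resulting transient for identification.

### 1.2 Notation

Write $S_k(r)=1+r+\dots+r^k$, with $S_{-1}=0$, and abbreviate $S_k=S_k(\Delta)$. Let $[y]_+=\max(y,0)$. The relation $f\asymp g$ means that $f/g$ lies between two positive universal constants. Throughout, $d\ge1$ is an integer and $\Delta\ge1$.

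## 2. Problem formulation

A controller for (1) is a deterministic law
$$
u_t=K_t(x_0,\dots,x_{t-d}).
$$
It knows $d$ and $\Delta$, and its inputs $u_0,\dots,u_{d-1}$ use no measurement. A *run* is the closed-loop trajectory under an admissible pair $(a,w)$. Let $\gamma(K)$ be the supremum of $\|x\|_\infty$ over all runs. We consider three infima of $\gamma(K)$:

- $\gamma_d(\Delta)$, over all controllers;
- $\gamma_d(\Delta,B)$, over controllers with $|u_t|\le B$ for $t<d$;
- $\gamma_d^{\rm pas}(\Delta)$, over *passive* controllers, which apply zero input until they receive a nonzero measurement.

Clearly $\gamma_d(\Delta)\le\gamma_d(\Delta,B)\le\gamma_d(\Delta,0)\le\gamma_d^{\rm pas}(\Delta)$.

The input $u_{t+d}$ is the first that can use $x_t$. When choosing it, the controller knows the consistent interval
$$
A_t=\{\alpha\in[-\Delta,\Delta]:\ |x_{s+1}-\alpha x_s-u_s|\le1\text{ for all }s<t\}
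$$
and the *forecast polynomial*
$$
F_t(\alpha)=\alpha^{d+1}x_t+\sum_{k=0}^{d-1}\alpha^{d-k}u_{t+k}.
$$
Let $\hat a_t$ and $L_t$ be the midpoint and length of $A_t$. Iterating (1) gives
$$
x_{t+d+1}=F_t(a)+u_{t+d}+\sum_{k=0}^d a^kw_{t+d-k}. \tag{2}
$$

**Remark 1 (Known pole).** By (2), the value for a known pole is $S_d(|a|)$. It is attained by the deadbeat predictor $u_{t+d}=-F_t(a)$, with $u_t=0$ for $t<d$. This law is passive.

**Remark 2 (Actuator delay).** Suppose that measurements are immediate, but that each command $v_t$ passes through an initially empty delay line of length $d$. Setting $u_t=v_{t-d}$ gives exactly the controllers with $B=0$. Thus $\gamma_d(\Delta,0)$ is the value of the game with actuator delay.

## 3. Main results: the value and the price of passivity

**Theorem 1 (The two values).** *There is a universal $c>0$ such that, for all $d\ge1$ and $\Delta\ge1$:*

*(i)* $\ \tfrac12S_{d+1}\le\gamma_d(\Delta)\le40\,S_{d+1}$;

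*(ii)* $\ c(d+1)\Delta^{d+1}\le\gamma_d(\Delta,0)\le\gamma_d^{\rm pas}(\Delta)\le4(d+1)\Delta^{d+1}$.

For each fixed $\Delta>1$, passivity therefore costs a factor of order $d$. So does moving the delay from the sensor to the actuator.

**Theorem 2 (The exploration–peak tradeoff).** *For all $d\ge1$, $\Delta\ge2$ and $B\ge0$,*
$$
\gamma_d(\Delta,B)\asymp(1+h)\Delta^{d+1},\qquad h:=[d-\log_\Delta(1+B)]_+ .
$$

**Theorem 3 (One step of delay suffices).** *For every fixed $d\ge1$,*
$$
\lim_{\Delta\to\infty}\frac{\gamma_d^{\rm pas}(\Delta)}{\Delta^{d+1}}
=\lim_{\Delta\to\infty}\frac{\gamma_d(\Delta,0)}{\Delta^{d+1}}=d+1,
\qquad
\limsup_{\Delta\to\infty}\frac{\gamma_d(\Delta)}{\Delta^{d+1}}\le d+\frac9{10}.
$$

**Theorem 4 (Consistent model chasing).** *Fix $\Delta>1$, and let $d$ be sufficiently large in terms of $\Delta$. Suppose $K$ applies $u_t=0$ for $t<d$ and $u_{t+d}=-F_t(\theta_t)$ for $t\ge0$, where $\theta_t\in A_t$ is any function of $x_0,\dots,x_t$. Then*
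$$
\gamma(K)\ge\frac{\min(\Delta,2)^{2d-1}}{100\,d}.
$$

Since $\min(\Delta,2)^2>\Delta$ for $1<\Delta<4$, these laws are exponentially worse in that range than even the best passive controller.

### 3.1 The probing controller

Each controller we construct has a *release time* $\tau$, possibly infinite, such that the event $\tau\le t$ is determined by $x_0,\dots,x_t$. After release it applies the midpoint predictor
$$
u_{t+d}=-F_t(\hat a_t),\qquad t\ge\tau. \tag{3}
$$

**Definition 1 (Probe, wait, predict).** Let $d\ge3$ and $\eta=4(d+1)$. Given an integer $1\le m\le(d-1)/2$, define the probe
$$
\pi_{2j}=\eta\binom mj(-\Delta^2)^j\quad(0\le j\le m),\qquad \pi_s=0\text{ otherwise}.
$$
Given $R>0$, let $\tau$ be the first $t\ge2$ with $|F_t(\hat a_t)|>R$. Apply $u_s=\pi_s$ for $s<\tau+d$, and (3) afterwards.

The amplitude of the probe is $P_m:=\eta\max_j\binom mj\Delta^{2j}$; we use this notation for all $m\ge0$. The waiting rule ensures that feedback is first applied only against a state that is certain to become large. Section 6 shows what happens to a predictor that does not wait.

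## 4. Lower bound: without a probe, each step of delay is charged

**Proposition 1 (All controllers).** *Every controller satisfies $\gamma(K)\ge\frac12S_{d+1}$.*

*Proof.* The inputs $u_0,\dots,u_d$ are constants, and $u_{d+1}$ depends only on $w_0$. With $Q(a)=\sum_{s\le d}a^{d+1-s}u_s$,
$$
x_{d+2}=Q(a)+a^{d+1}w_0+u_{d+1}+\sum_{k=0}^da^kw_{d+1-k}.
$$
Choose $w_0=\sigma\in\{\pm1\}$ with $\sigma Q(\Delta)\ge0$. Compare the run with $a=\Delta$ and later disturbances $\sigma$ to the run with $a=0$ and later disturbances zero. Their states at time $d+2$ differ by at least $S_{d+1}$. ∎

The next attack lets the state outgrow the probe. It then chooses between two poles that the data cannot yet distinguish.

**Proposition 2 (Bounded probes).** *Assume $B=0$ or $\Delta\ge2$, and put $H=2B+d+1$. If an integer $k\ge1$ satisfies $S_{d-1}\ge5H\Delta^k$, then*
$$
\gamma_d(\Delta,B)\ge k\Delta^{d+1}/52.
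$$

*Proof.* Fix a controller with $|u_t|\le B$ for $t<d$ and $M=\gamma(K)<\infty$.

*Step 1 (free growth).* Let $x$ be the run with pole $\Delta$ and constant disturbance $\pm\frac12$, the sign being chosen so that $|x_d|\ge S_{d-1}/2>H$. Let $T\in[1,d]$ be the first time at which $X:=|x_T|>H$, and put $k_0=d-T$. Then $X\le\Delta H+B+\frac12\le\frac32\Delta H$.

Under either assumption, $H\ge(2B+1)\sum_{i=1}^d\Delta^{-i}$. Hence
$$
|x_{T+i}-\Delta^ix_T|\le(B+\tfrac12)S_{i-1}\le\tfrac12\Delta^iX,\qquad 0\le i\le k_0. \tag{4}
$$
Taking $i=k_0$ gives $S_{d-1}\le3\Delta^{k_0}X\le\frac92H\Delta^{k_0+1}$, so $k_0\ge k$. Since $\Delta^{k_0}S_{T-1}\le S_{d-1}$, it also gives $S_{T-1}\le3X$.

*Step 2 (the state at time $d+1$).* Consider a run with pole zero, the same $w_0$, and $w_{d+1}=0$. It has the same $u_{d+1}$, and its state at time $d+2$ is $u_{d+1}$. Thus $|u_{d+1}|\le M$. Replacing $w_{d+1}$ by zero in the run $x$ gives $|\Delta x_{d+1}+u_{d+1}|\le M$. Therefore $|x_{d+1}|\le2M/\Delta$.

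*Step 3 (a second pole).* Put $\delta=1/(2X)$ and $b=\Delta-\delta$. Let $x'$ be the run with pole $b$ and disturbance $w_s+\delta x_s$ for $s\le T$, and $w_s$ afterwards. This disturbance is admissible. The two runs agree through time $T+1$, so their inputs agree through time $T+d+1$. Subtracting the dynamics gives
$$
x_{T+d+2}-x'_{T+d+2}=\delta\sum_{i=1}^{d+1}b^{d+1-i}x_{T+i}.
$$
Since $\delta\le1/(2(d+1))$, we have $b^j\ge\Delta^j/2$ for $j\le d$. By (4), the first $k_0$ summands have the same sign and each has magnitude at least $\Delta^{d+1}X/4$. By Step 2, the remaining summands total at most
$$
2M\Delta^{T-1}+MS_{T-1}\le3MS_{T-1}\le9MX
$$
in magnitude. Thus $2M\ge k\Delta^{d+1}/8-9M/2$, which is the claim. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Theorem 1(i) is covered by Proposition 1.

For Theorem 1(ii), suppose first that $d\ge5$ and $\Delta^{(d-1)/4}\ge10$. The arithmetic–geometric mean inequality gives $S_{d-1}\ge d\Delta^{(d-1)/2}$, so Proposition 2 applies with $B=0$ and $k=\lfloor(d-1)/4\rfloor$. In the remaining cases, $d\le4$ or $\Delta^{d+1}\le10^6$, and Proposition 1 suffices.

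For Theorem 2, Proposition 1 covers $h\le28$. If $h>28$, take $k=\lfloor d-1-\log_\Delta(5H)\rfloor$. We have $5H\le15\max(1+B,d+1)$ and $\log_2(d+1)\le d/2+1$. Hence
$$
k\ge\min\{h,\ d-\log_2(d+1)\}-6\ge h/2-7\ge h/4,
$$
and Proposition 2 applies. ∎

To obtain the exact leading constant, we show that the controller cannot react strongly to a small first measurement, because the adversary may cancel the state that produced it.

**Proposition 3 (The leading constant).** *For $\Delta\ge25$,*
$$
\gamma_d(\Delta,0)\ge\frac{(d+1)(\Delta-5\sqrt\Delta)^{d+1}}{1+6/\sqrt\Delta}.
$$

*Proof.* We may assume $M=\gamma(K)\le(d+1)\Delta^{d+1}$. Put $\varepsilon=\Delta^{-1/2}$. Let $v_0=u_d$, and let $v_1$ be the value of $u_{d+1}$ when $x_1=\varepsilon$. Disturbances not specified below are zero.

*Step 1 ($v_0$ is small).* With $w\equiv0$, the states $x_1,x_2$ do not depend on $a$, and neither do the inputs through time $d+2$. Thus $x_{d+3}$ is a quadratic in $a$ with $a^2$-coefficient $v_0$. Its second difference at $0,\pm\Delta$ gives $|v_0|\le2M/\Delta^2$. In particular, $|u_1|\le4$ if $d=1$. If $d\ge2$, then $u_1=0$.

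*Step 2 ($v_1$ is small).* The history $x_1=\varepsilon$, $x_2=0$ is consistent with every pole within $1/\varepsilon$ of $a_0=-u_1/\varepsilon$. These poles have magnitude at most $5\sqrt\Delta\le\Delta$. The next state $x_3=u_2$ is independent of $a$, and so are the inputs through time $d+3$.

Hence $x_{d+4}=\sum_{s=2}^{d+3}a^{d+3-s}u_s$ is a polynomial in $a$ with $a^2$-coefficient $v_1$. If $d=1$, its degree is at most two. If $d\ge2$, its degree is at most three and $a_0=0$. In both cases the second difference at $a_0,\ a_0\pm1/\varepsilon$ gives $|v_1|\le2M/\Delta$.

*Step 3 (the attack).* The history $x_1=\varepsilon$, $x_2=\Delta\varepsilon+u_1-1$ is consistent with all $a\in[\Delta-2/\varepsilon,\Delta]$, and it determines the inputs through time $d+2$. On this interval,
$$
\frac{\partial x_{d+3}}{\partial a}\ge(d+1)a^dx_2-2\Delta|v_0|-|v_1|
\ge(d+1)\,\varepsilon\,(\Delta-5\sqrt\Delta)^{d+1}-\frac{6M}{\Delta}.
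$$
The interval has length $2/\varepsilon$, and $x_{d+3}$ varies over it by at most $2M$. Rearranging proves the claim. ∎

## 5. Upper bound: a shaped probe makes the sensitivities cancel

### 5.1 The sensitivity lemma

Let $X_t=\max_{s<t}|x_s|$, and define the forecast error
$$
e_t=x_{t+d+1}-u_{t+d}-F_t(\hat a_t).
$$
Under (3), $x_{t+d+1}=e_t$.

**Lemma 1 (Information).** *We have $L_tX_t\le2$. If $u_{t-1}=0$, then also $L_t|x_t|\le2\Delta$.*

*Proof.* A transition from $x_s\ne0$ confines the pole to an interval of length $2/|x_s|$, which gives the first claim. The second is immediate if $x_{t-1}=0$. Otherwise we use Lemma 1(ii) of Ho (2026): if $[-r,r]\cap[y-1,y+1]$ is nonempty and has length $\mu$, then $\mu|y|\le2r$. For $r=\Delta|x_{t-1}|$ and $y=x_t$, this intersection contains $x_{t-1}A_t$. ∎

**Lemma 2 (Sensitivity is a sum along another run).** *For every controller, run $x$ and time $t$, there is $\xi\in A_t$ such that*
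$$
|e_t|\le S_d+\frac{L_t}2|D|,\qquad D=\sum_{s=t}^{t+d}\xi^{t+d-s}z_s .
$$
*Here $z$ is the run with pole $\xi$ that agrees with $x$ through time $t$ and has zero disturbance from time $t$ on.*

*Proof.* By (2) and the mean value theorem, $|e_t|\le S_d+\frac12L_t|F_t'(\xi)|$ for some $\xi\in A_t$. Since $\xi$ is consistent, the run $z$ is admissible. Its inputs agree with those of $x$ through time $t+d$.

Define $f_0(\alpha)=x_t$ and $f_{k+1}(\alpha)=\alpha f_k(\alpha)+u_{t+k}$. Then $f_k(\xi)=z_{t+k}$ for $k\le d$, and $f_{k+1}'=\alpha f_k'+f_k$. Therefore $F_t'(\xi)=f_{d+1}'(\xi)=D$. ∎

Because $z$ is itself a run, we can argue by induction on $t$, simultaneously over all runs. Given the release time, put
$$
j=\min\{[t-\tau]_+,\ d+1\},\qquad N=t+d-j.
$$
Split $D=D_1+D_2$, where $D_1$ contains the terms with $s\le N$. The $j$ terms of $D_2$ are those with $s>\tau+d$. If $j\ge1$, the runs $z$ and $x$ have the same release time. So, if every run satisfies $|x_s|\le E$ for $\tau+d<s\le t+d$, then
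$$
|D_2|\le E\,S_{j-1}(|\xi|). \tag{5}
$$
If $j\le d$ and $u_{t-1}=\dots=u_{N-1}=0$, all terms of $D_1$ are equal, and Lemma 1 gives
$$
D_1=(d+1-j)\xi^dx_t,\qquad \frac{L_t}2|D_1|\le(d+1-j)\Delta^{d+1}. \tag{6}
$$
For $j=d+1$, the sum $D_1$ is empty and (6) holds trivially.

### 5.2 A passive controller that waits

**Proposition 4.** *For $\Delta\ge1$, $\gamma_d^{\rm pas}(\Delta)\le(2d+1)\Delta^{d+1}+2S_d$. For $\Delta\ge18$, $\gamma_d^{\rm pas}(\Delta)\le(d+1)\Delta^{d+1}+2S_d$.*

*Proof.* Put $E=(d+1)\Delta^{d+1}+S_d$ and $H=E/\Delta^{d+1}\ge d+1$. Release at the first $t$ with $|x_t|>H+d$. If $\Delta\ge18$, also release as soon as $|x_t|>H$ and $A_t\cap(-3,3)=\emptyset$. Apply zero input before time $\tau+d$.

*Before release.* States through time $d$ are at most $S_d$ in magnitude. For $t<\tau$,
$$
|x_{t+d+1}|\le|a|^{d+1}|x_t|+S_d\le(H+d)\Delta^{d+1}+S_d,
$$
which is the first bound.

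Now let $\Delta\ge18$. If $|x_t|\le H$, the same estimate gives the second bound. Otherwise $2\le H<|x_t|\le2H$, and some consistent pole has magnitude below $3$. Then $|x_{t-1}|\ge(|x_t|-1)/3$, so
$$
|a|\le3\,\frac{|x_t|+1}{|x_t|-1}\le9\le\frac\Delta2.
$$
Again $|a|^{d+1}|x_t|\le H\Delta^{d+1}$.

*After release.* We show $|e_t|\le E$ for $t\ge\tau$ by induction. Put $r=|\xi|$. We claim that, for $j\ge1$,
$$
X_t\ge HS_{j-1}(r)/j. \tag{7}
$$
If $j=1$ or $r\le1$, this follows from $X_t\ge|x_\tau|>H$. Otherwise, consistency of $\xi$ gives
$$
X_t\ge|x_{\tau+j-1}|\ge r^{j-1}|x_\tau|-S_{j-2}(r).
$$
If $|x_\tau|>H+d$, the right side is at least $Hr^{j-1}$, which implies (7). If not, the second release rule was used, so $r\ge3$. The right side is then at least $(H-\frac12)r^{j-1}\ge\frac34Hr^{j-1}\ge\frac12HS_{j-1}(r)$. This proves (7).

Lemmas 1 and 2, together with (5)–(7), give
$$
|e_t|\le S_d+(d+1-j)\Delta^{d+1}+Ej/H=E.\qquad∎
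$$

This completes Theorem 1(ii). With Proposition 3, it also proves the two limits in Theorem 3. Appendix A proves the remaining inequality of that theorem.

### 5.3 The binomial probe

Let $Q_t(\alpha)$ be the undisturbed response to the probe of Definition 1, so that $Q_0=0$ and $Q_{t+1}=\alpha Q_t+\pi_t$. The response to a single impulse is $\alpha^{t-1}$, whose derivative is $t-1$ times the preceding state. Part (ii) below replaces this factor by $2$.

**Lemma 3 (Probe lemma).** *For $|\alpha|\le\Delta$:*

*(i)* $\ \eta\binom{m-1}i\Delta^{2i}\le|Q_{2i+1}(\alpha)|\le\eta\binom mi\Delta^{2i}$ *for $0\le i<m$;*

*(ii)* $\ |Q_t'(\alpha)|\le2|Q_{t-1}(\alpha)|$ *for $2\le t\le2m+1$;*

*(iii)* $\ |Q_t(\alpha)|\le\max\{\Delta P_m,\ 16\Delta^{d+1}\}$ *for $t\le d+2$;*

*(iv)* $\ |Q_{N+1}'(\alpha)|\le2\eta\Delta^{N-2}|\alpha|$ *for every $N\ge d+1$.*

*Proof.* Put $\lambda=\alpha^2/\Delta^2$ and $y=1-\lambda$. Then $Q_{2i+1}=\eta(-\Delta^2)^iY_i(y)$, where $Y_i(y)$ is the coefficient of $\zeta^i$ in
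$$
\frac{(1+\zeta)^m}{1+\lambda\zeta}=\sum_{k\ge0}y^k\zeta^k(1+\zeta)^{m-1-k}.
$$
For $i<m$ this gives
$$
Y_i(y)=\sum_{k=0}^ic_ky^k,\qquad c_k=\binom{m-1-k}{i-k}.
$$
The coefficients $c_k$ are positive and nonincreasing. Since $Y_i(0)=\binom{m-1}i$ and $Y_i(1)=\binom mi$, part (i) follows.

Set $c_{i+1}=0$. Then
$$
0\le(1-y)Y_i'(y)=\sum_{k=0}^i\big((k+1)c_{k+1}-kc_k\big)y^k\le Y_i(y).
$$
Hence $\alpha Q_{2i+1}'=-\kappa Q_{2i+1}$ for some $\kappa=\kappa(\alpha)\in[0,2]$. Using $Q_{t+1}'=\alpha Q_t'+Q_t$ and $Q_{2i+2}=\alpha Q_{2i+1}$, we obtain
$$
Q_{2i+2}'=(1-\kappa)Q_{2i+1},\qquad Q_{2i+3}'=(2-\kappa)Q_{2i+2}.
$$
This proves (ii).

After the probe has ended,
$$
Q_{N+1}(\alpha)=\eta(\alpha^2-\Delta^2)^m\alpha^{N-2m},\qquad N\ge2m. \tag{8}
$$
For $N\ge d+1$ this equals $\pm\eta\Delta^N(1-\lambda)^m\lambda^k$, with $k=N/2-m\ge1$. For real $k\ge1$ we have $k(1-\lambda)\lambda^{k-1}\le1-\lambda^k\le1$. Likewise $m\lambda(1-\lambda)^{m-1}\le1$. The $\lambda$-derivative of $(1-\lambda)^m\lambda^k$ is therefore a difference of two numbers in $[0,1]$, and the chain rule gives (iv).

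The same inequalities give $(1-\lambda)^m\lambda^k\le1/\max(m,k)\le4/N$. Hence $|Q_{d+2}|\le16\Delta^{d+1}$. For $t\le2m+1$, part (i) and (8) give $|Q_t|\le\Delta P_m$. By (8), $|Q_t|$ is monotone in $t\ge2m+1$. This proves (iii). ∎

For the rest of the section write $S=S_{d+1}$.

**Proposition 5.** *Let $\ell\ge5$ be an integer, and suppose that*
$$
\Delta P_m\le8S,\qquad P_{m-1}\ge2S/\Delta^\ell. \tag{9}
$$
*Then the controller of Definition 1, with $R=(4\ell+2)S$, has peak at most $8\ell S$.*

*Proof.* Put $E=(4\ell-2)S$ and $M=R+E=8\ell S$. By Lemma 3(iii), $|x_s|\le17S\le M$ for $s\le d+2$. We prove $|e_t|\le E$ for all $t\ge2$ by induction over all runs. This gives $|x_{t+d+1}|\le M$ for $t<\tau$ and $|x_{t+d+1}|\le E$ for $t\ge\tau$. In particular, at step $t$ we may use (5), and $|z_s|\le M$ for $s\le t+d$.

Put $r=\max(1,|\xi|)$. Lemma 3(i) and the disturbance bound give
$$
|x_{2i+1}|\ge(\eta-2i-1)\binom{m-1}i\Delta^{2i},\qquad 0\le i<m, \tag{10}
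$$
and in this range $2i+2\le\eta/4$.

*Step 1 (forecasts made during the probe: $2\le t\le2m+1$).* We have
$$
X_t\ge\tfrac34\eta\,\max\{r\Delta^{t-3},\ r^{t-2}\}. \tag{11}
$$
For $t=2i+2$ this follows directly from (10). For $t=2i+3$ it follows from (10) if $|\xi|\le1$, and from $|x_{2i+2}|\ge|\xi||x_{2i+1}|-1$ otherwise. Since $t\le d$, (11) implies $S_{t-2}(r)\le X_t/3$.

Here $N\ge d+2$, because $t,\tau\ge2$. For $t\le s\le N$ we have $z_s=Q_s(\xi)+\xi^{s-t}\nu$, where $\nu=x_t-Q_t(\xi)$ satisfies $|\nu|\le S_{t-1}(r)$. The identity $Q_s=Q_{s+1}'-\alpha Q_s'$ makes the sum telescope:
$$
D_1=\xi^{t+d-N}Q_{N+1}'(\xi)-\xi^{d+1}Q_t'(\xi)+(N-t+1)\xi^d\nu.
$$
We bound the magnitudes of these three terms, divided by $X_t$.

- The first is at most $\frac83\Delta^{d+1}$, by Lemma 3(iv) and (11).
- The second is at most $\frac83\Delta^{d+1}$, by Lemma 3(ii) and $|Q_{t-1}(\xi)|\le|x_{t-1}|+S_{t-2}(r)\le\frac43X_t$.
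- The third is at most $\frac13r^{d+2-t}S_{t-1}(r)\le S/3$, by (11).

Since $j\le t-2$, (5) gives $|D_2|\le ES_{t-2}(r)\le EX_t/3$. Lemmas 1 and 2 now yield $|e_t|\le6S+E/3\le E$.

*Step 2 (later forecasts, $t\ge2m+2$: the term $D_1$).* All inputs from time $2m+1$ to time $\tau+d-1$ vanish, so (6) applies. Put $k=d+1-j$. If $k\ge1$, then
$$
|D_1|=k|\xi|^{d+1-k}|z_N|\le k\Delta^{d+1-k}M.
$$
By (10) and (9), $X_t\ge\frac34P_{m-1}\ge S/\Delta^\ell$. Combining these bounds with (6) gives
$$
\frac{L_t}2|D_1|\le k\Delta^{d+1}\min\{1,\ 8\ell\Delta^{\ell-k}\}.
$$
For $k\le\ell$ this is at most $\ell\Delta^{d+1}$. For $k=\ell+i$ with $i\ge1$, use $\min(1,v)\le\sqrt v$. Also $i\Delta^{d+1-i/2}\le S$, by the arithmetic–geometric mean inequality applied to the $i$ largest terms of $S$. In either case,
$$
\frac{L_t}2|D_1|\le\ell\Delta^{d+1}+\sqrt{8\ell}\,S. \tag{12}
$$

*Step 3 (later forecasts: the term $D_2$).* We may assume $j\ge1$, so that $\tau<t$. Put $n=\tau+d$. The release rule and the induction hypothesis give
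$$
|ax_n+w_n|=|F_\tau(\hat a_\tau)+e_\tau|>R-E=4S.
$$
The time $s=\tau+j-1$ equals $\min(t-1,n)$, so $s\ge2m+1$ and $u_s=\dots=u_{n-1}=0$. Therefore
$$
4S<\Delta^{d+2-j}|x_s|+S.
$$
It follows that $X_t\ge3S/\Delta^{d+2-j}\ge3S_{j-1}$. By (5), $|D_2|\le EX_t/3$.

Together with (12), this gives
$$
|e_t|\le(\ell+\sqrt{8\ell})S+E/3\le E,
$$
because $\ell+\sqrt{8\ell}\le\frac23(4\ell-2)$ for $\ell\ge5$. ∎

*Proof of the upper bounds in Theorems 1(i) and 2.* Proposition 4 covers $d\le2$, so let $d\ge3$. Then $\Delta P_1=4(d+1)\Delta^3\le8S$.

Suppose $B\ge P_1$, allowing $B=\infty$. Take the largest $m\le(d-1)/2$ with $P_m\le\min(B,8S/\Delta)$. If $m=\lfloor(d-1)/2\rfloor$, then $P_{m-1}\ge\eta\Delta^{d-4}\ge2S/\Delta^5$. Otherwise $P_{m+1}>\min(B,8S/\Delta)$, and Pascal's rule gives $P_{m+1}\le4\Delta^4P_{m-1}$. In both cases,
$$
P_{m-1}\ge\min\Big\{\frac{2S}{\Delta^5},\ \frac B{4\Delta^4}\Big\}.
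$$
For $B=\infty$, condition (9) holds with $\ell=5$. This proves Theorem 1(i).

For $\Delta\ge2$ we have $S\le2\Delta^{d+1}$ and $B\ge(1+B)/2\ge\Delta^{d-h}/2$. Thus (9) holds with $\ell=\lceil h\rceil+10$, which proves Theorem 2 for $B\ge P_1$.

Finally, if $B<P_1=4(d+1)\Delta^2$, then $h\ge d-2-\log_2(4d+5)$. Hence $1+h\asymp d+1$, and the passive controller suffices. ∎

## 6. Why consistent model chasing is suboptimal

The attack behind Theorem 4 is a feint. The adversary displays a small state that certifies an unstable pole, and then steers that state back to zero. The predictor has by then committed an exponentially large correction. The correction arrives at a plant at rest, and the remaining uncertainty amplifies it for a second delay period.

*Proof of Theorem 4.* Put $\bar\Delta=\min(\Delta,2)$, $\delta=1/(5d)$, $q=\bar\Delta-\delta$, $b=q-\delta$ and $I=[b,q]$. Take $d$ large enough that $b>1$. Since $F_0=0$, the inputs $u_0,\dots,u_d$ all vanish.

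*Step 1 (the feint).* For $0<\varepsilon\le\delta/4$, prescribe
$$
x_1=\varepsilon,\qquad x_2=1+b\varepsilon,\qquad x_{s+1}=[qx_s-1]_+\quad(2\le s\le d).
$$
The map $x\mapsto qx-1$ has fixed point $x_*=1/(q-1)\ge1+\delta$. As long as $x_s>0$ and $s\ge2$,
$$
x_*-x_s=q^{s-2}(x_*-x_2)\ge q^{s-2}\delta/2.
$$
The sequence therefore decreases from $x_2\le2$ to zero in $O_\Delta(\log d)$ steps. For large $d$ we have $x_{d+1}=0$, uniformly in $\varepsilon$.

Every $\alpha\in I$ is consistent with this history. At time $1$ the required disturbance is $1+(b-\alpha)\varepsilon$. At a later time $s$ it is $(q-\alpha)x_s-1$ if $qx_s\ge1$, and $-\alpha x_s$ otherwise. All these numbers lie in $[-1,1]$.

Conversely, the transition to $x_2$ forces $\alpha\ge b$, and the transition to $x_3=qx_2-1$ forces $\alpha\le q$. Thus $\theta_2\ge b$, and $\theta_t\in I$ for $3\le t\le d+1$.

*Step 2 (the committed inputs).* For $1\le t\le d+1$ define
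$$
g_t(\alpha)=-\sum_{s=1}^t\alpha^{t-s}u_{s+d}.
$$
These polynomials are determined by the prescribed history. We have $F_t(\alpha)+u_{t+d}=\alpha^{d+1}x_t-g_t(\alpha)$, so the control law says that
$$
g_t(\theta_t)=c_t:=\theta_t^{d+1}x_t.
$$
Here $c_2\ge b^{d+1}$, and $c_t\ge0$ for $t\ge3$. Also $g_{t+1}'=\alpha g_t'+g_t$.

The polynomial $g_1$ is a constant of magnitude at most $\Delta^{d+1}\varepsilon$. Hence, on $I$,
$$
g_3'(\alpha)=c_2+(2\alpha-\theta_2)g_1=c_2+O(\varepsilon),
$$
with an implied constant depending only on $d$ and $\Delta$. For $3\le t\le d$,
$$
g_{t+1}'=(q+T_t)g_t'+c_t,\qquad (T_tf)(\alpha):=(\alpha-q)f(\alpha)+\int_{\theta_t}^\alpha f .
$$
The operator $T_t$ has norm at most $2\delta$ on $C(I)$ with the supremum norm. A product of $k\le d$ operators $q+T_t$ therefore differs from $q^k$ times the identity by at most
$$
(q+2\delta)^k-q^k\le(e^{2/5}-1)q^k\le q^k/2
$$
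in norm. Such a product maps a constant $c\ge0$ to a function bounded below by $cq^k/2$. The terms $c_t$ with $t\ge3$ thus contribute nonnegatively, and
$$
g_{d+1}'\ge\tfrac12q^{d-2}b^{d+1}-O(\varepsilon)\ge\tfrac12b^{2d-1}-O(\varepsilon)\quad\text{on }I.
$$

*Step 3 (the peak).* With zero disturbance from time $d+1$ on, (2) gives $x_{2d+2}=-g_{d+1}(a)$. Compare $a=b$ with $a=q$, and let $\varepsilon\to0$. This yields $\gamma(K)\ge\delta b^{2d-1}/4$. Bernoulli's inequality gives $b^{2d-1}\ge\bar\Delta^{2d-1}/5$, which completes the proof. ∎

**Remark 3 (Other oracles).** Theorem 4 allows every consistent selector but fixes the oracle to be the deadbeat predictor. Proposition 4 shows that waiting removes the exponential loss. However, any oracle that applies zero input at rest gives a passive controller, and Theorem 1(ii) applies to it whatever the selector.

## 7. Discussion and outlook

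**What survives delay.** The price of uncertainty found by Ho survives up to constants. By Theorem 1(i) and Remark 1, for $\Delta\ge1$ the value is of order $1+\Delta$ times the worst known-pole value $S_d$, uniformly in $d$. The optimality of passive learning does not survive. By Theorem 3, $d=0$ is the only delay at which it holds for every $\Delta$.

**Sensor delay and actuator delay.** A delay commutes with a known linear time-invariant plant. In the adaptive game, started from rest, its location decides whether the controller can excite the plant as early as the disturbance can. For fixed $\Delta>1$, that opportunity is worth a factor of order $d$.

**What remains open.** We have not optimized the universal constants, and the exact value of $\gamma_d(\Delta)$ is open even for $d=1$. Theorem 2 assumes $\Delta\ge2$, and its uniform form as $\Delta\downarrow1$ is undetermined. We also do not know whether $\Delta=4$ is the true threshold for the exponential failure of the certainty-equivalent predictor.

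## Appendix A. Two impulses beat every passive controller

We prove the last inequality of Theorem 3. Fix $d\ge1$ and let $\Delta\to\infty$. All error terms are uniform over times and runs. Put $\kappa=d+0.9$ and $M=\kappa\Delta^{d+1}$.

**The controller.** Take $\tau=2$ in (3). Among $u_0,\dots,u_{d+1}$, only $u_0$ and $u_2$ are nonzero.

- If $d=1$, take $u_0=11/4$ and $u_2=-\Delta^2x_1/2$. Then $x_1\in[7/4,15/4]$.
- If $d\ge2$, take $u_0=4$ and $u_2=-5.1\,\Delta^2$. Then $x_1\in[3,5]$.

In both cases write $u_2=-\rho\Delta^2x_1$. A run with pole $\beta\Delta$ satisfies
$$
x_2=\beta\Delta x_1+O(1),\qquad x_3=x_1\Delta^2(\beta^2-\rho)+O(\Delta). \tag{13}
$$
Put $G=|\beta|^{d-1}|\beta^2-\rho|$. If $d=1$, then $G\le1/2$ and $x_1G\le15/8<\kappa$. If $d\ge2$, then
$$
x_1G\le|\beta|(5.1-3\beta^2)<2.56<\kappa,\qquad G<0.86,\qquad |x_3|\ge0.1\Delta^2-O(\Delta).
$$
The states through time $d+1$ are $O(\Delta^d)$, and $|x_{d+2}|\le(x_1G+o(1))\Delta^{d+1}$. All of them are below $M$ for large $\Delta$.

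**The induction.** Let $t\ge2$, and suppose every run is bounded by $M$ through time $t+d$. Apply Lemma 2, and use (13) for the run $z$, with $\beta=\xi/\Delta$. Since $S_d=o(\Delta^{d+1})$, it suffices to bound
$$
J:=\frac{L_t|D|}{2\Delta^{d+1}}
$$
by a constant less than $\kappa$, up to $o(1)$.

*Case $t=2$.* Here $X_2=x_1$ and $D=\xi^dz_2+d\xi^{d-1}z_3$. Thus $J\le1+dG+o(1)$. This is at most $1.5+o(1)$ for $d=1$, and at most $1+0.86d+o(1)$ for $d\ge2$.

*Case $t=3$.* Here $D=d\xi^dx_3+z_{d+3}$. Consistency gives $|\xi|x_1\le X_3+1$, so
$$
J\le\Big(1+\frac1{X_3}\Big)dG+\frac\kappa{X_3}+o(1).
$$
For $d=1$ we have $X_3\ge7/4$, and hence $J\le1.88+o(1)$. For $d\ge2$ and $|\xi|\ge\sqrt\Delta$, we have $X_3\to\infty$, and hence $J\le0.86d+o(1)$. For $d\ge2$ and $|\xi|<\sqrt\Delta$, we have $G=o(1)$, and hence $J\le\kappa/3+o(1)$.

*Case $t\ge4$.* Now $j\ge2$, and (5) and (6) give
$$
J\le d-1+\kappa\,\frac{S_{j-1}(|\xi|)}{X_t}.
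$$
For $d\ge2$, put $r=\max(1,|\xi|)$. The inputs $u_3,\dots,u_{d+1}$ vanish, so consistency gives
$$
X_t\ge\max(|x_3|,|x_{j+1}|)\ge r^{j-2}(|x_3|-d).
$$
The last quotient in the bound on $J$ is therefore $O(1/\Delta)$, and $J\le d-1+o(1)$.

For $d=1$, that quotient is $(1+|\xi|)/X_t$. If $|\xi|\ge\Delta/2$, then $X_t\ge\frac74|\xi|-1$, so $J\le\frac47\kappa+o(1)$. Otherwise (13) gives $|x_3|\ge x_1\Delta^2/4-O(\Delta)$, so $J=o(1)$.

In every case $|x_{t+d+1}|\le M$ for all sufficiently large $\Delta$. This closes the induction and completes the proof of Theorem 3. ∎
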